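# Randomized Interior-Point Methods for Semidefinite Programming with Balanced Scalings Need Nearly √n Finite-Precision Newton Solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra-type algorithms combine several Newton directions in each iteration, yet their best complexity bounds still contain the factor $\sqrt n$. We prove that for semidefinite programming of order $n$ this factor is unavoidable, up to logarithms, in a broad model of computation. An algorithm may be randomized, may leave every neighborhood of the central path, and may combine its directions with unlimited computation. It reaches the constraints through exact operator products and through Newton solves with random relative error $n^{-O(1)}$. Each scaling operator must be *balanced*: the middle 2% of its eigenvalues lie within a constant factor, as they do for the standard scalings in the wide neighborhood. Every such algorithm needs $\Omega(\sqrt n/\log^2 n)$ calls to halve the duality gap from an exactly central point. The short-step method does so with $O(\sqrt n)$ calls.

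**Key words:** semidefinite programming, interior point methods, Mehrotra-type predictor-corrector algorithm, randomized algorithms, lower complexity bound.

## 0 Introduction

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices, of dimension $N=n(n+1)/2$. A semidefinite program and its dual are

$$(\mathrm P)\quad \min\ \langle A_0,X\rangle,\quad s.t.\ \mathcal AX=b,\ X\succeq0,$$

$$(\mathrm D)\quad \max\ b^Ty,\quad s.t.\ \mathcal A^*y+S=A_0,\ S\succeq0,\tag{1}$$

where $\mathcal A:\mathbb S\to\mathbb R^m$ is linear. Put $\mathcal L=\ker\mathcal A$ and $\mu=\langle X,S\rangle/n$. The strictly feasible points with $XS=\mu I$ form the central path. Those with $\lambda_{\min}(XS)\ge\tau\mu$ form the wide neighborhood $N_\infty^-(1-\tau)$. Interior-point methods take their directions from Newton systems

$$\Delta X\in\mathcal L,\qquad \Delta S\in\mathcal L^\perp,\qquad H\Delta X+\Delta S=G,\tag{2}$$

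where the scaling $H$ is a self-adjoint positive definite operator on $\mathbb S$.

Short-step methods multiply $\mu$ by $1-\Omega(1/\sqrt n)$ per system [1]. Practical codes add Mehrotra's corrector [2], whose complexity was studied in [3]. Ai and Zhang [4] reached the short-step rate in a wide neighborhood by splitting the right-hand side, and Li and Terlaky [5] carried this to semidefinite programming. For linear programming, Liu and Wu [6] combined the splitting, a corrector and a plane search, and arrived at the same rate once more. This raises the question of whether more splittings, more correctors and searches over larger subspaces could improve the exponent $1/2$.

Known iteration lower bounds do not answer it. Those of Todd and Ye [7] and of Mut and Terlaky [8] concern prescribed directions. Those of Allamigeon et al. [9] concern trajectories near the central path. Randomization is a further concern, since Lee and Sidford [10] use it to solve linear programs with $\widetilde O(\sqrt{\operatorname{rank}})$ systems. Lower bounds for algorithms that use matrix-vector products are known for matrix games in the deterministic case [11], and for eigenvectors and linear systems in the randomized case [12, 13]. They do not allow Newton solves.

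We answer the question negatively for semidefinite programming with balanced scalings and finite-precision solves, both defined in Section 1. Theorem 2 shows that, for constant balance and relative error $n^{-O(1)}$, a randomized algorithm that starts at a central point with $\mu=1$ and makes $q$ calls is left, on suitable problems, with

$$\mu\ \ge\ 1-O\big(q\log^2n/\sqrt n\big).$$

The hard problems are not diagonal, so we claim nothing for linear programming.

Let $R$ be the reflection in $\mathcal L$. Inside an otherwise random $R$ we plant matrices $M_1,M_2,\dots$, each of rank nearly two, with $M_{j+1}\approx R|M_j|$. Every pair with a small gap must correlate with the last of them, but they can be found only one after another. Hiding a chain in random directions is a classical device [14]. Our change of measure is in the spirit of [12], and the reflection form of feasibility appears in [15]. The difficulty here is that the chain transmits small correlations without loss, and an algorithm might amplify them by nonlinear operations. Lemma 5 and Theorem 1 rule this out.

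Notation and conventions: $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|$ the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ the spectral norm. We write $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$, and $\mathbb S_0$ for the traceless matrices in $\mathbb S$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while subscripted constants are fixed. We assume that $n$ exceeds an absolute constant.

## 1 Newton-type algorithms and a hard family of problems

We take $m=\lfloor N/2\rfloor$, $\mathcal A\mathcal A^*=\mathrm{id}$, $A_0=I$ and $b=\mathcal AI$. Then $X=S=I$ is central with $\mu=1$. A pair $X,S\succeq0$ is feasible exactly when $X-I\in\mathcal L$ and $S-I\in\mathcal L^\perp$. With $R=2\Pi_{\mathcal L}-\mathrm{id}$, feasible pairs satisfy

$$X-S=R(X+S-2I),\qquad \operatorname{tr}X+\operatorname{tr}S=n(1+\mu).\tag{3}$$

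A scaling with eigenvalues $\lambda_1\le\dots\le\lambda_N$ is **$\kappa$-balanced** if

$$\lambda_{\lceil0.51N\rceil}\le\kappa\,\lambda_{\lfloor0.49N\rfloor}.$$

Its eigenvectors and its condition number are unrestricted. For $0<\delta<1$, a **$\delta$-solve** of (2) returns

$$\big(\Delta X+\sigma H^{-1/2}\xi,\ \ \Delta S+\sigma H^{1/2}\xi'\big),\qquad \sigma=\frac{\delta\,\|H^{-1/2}G\|}{2n},\tag{4}$$

where $\xi,\xi'$ are fresh independent standard Gaussian elements of $\mathbb S$. By orthogonality,

$$\|H^{1/2}\Delta X\|^2+\|H^{-1/2}\Delta S\|^2=\|H^{-1/2}G\|^2.\tag{5}$$

So in this norm the relative error of (4) is below $\delta$, except with probability $e^{-cN}$. The errors are not chosen by an adversary.

**Algorithm 1** (general Newton-type algorithm)

**Step 0** Input $n$, $b$ and the parameters $q,\kappa,\delta$.

**Step 1** Repeat at most $q$ times. Using all earlier answers, random choices and any measurable computation, request one of the following:

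- an exact product $\mathcal AU$;
- an exact product $\mathcal A^*y$;
- a $\delta$-solve of (2) with any $\kappa$-balanced $H$ and any $G$.

**Step 2** Output a pair $(X,S)$.

Each predictor, corrector or part of a split right-hand side costs one call. Searches over any number of stored directions are free. Systems with primal and dual residuals reduce to (2) with one product, and $\Delta y$ is recovered with another.

**Lemma 1** Let $B_1,B_2\succ0$ and $\operatorname{tr}B_i^{\pm1}\le\varrho n$. Then the operator $Z\mapsto(B_1ZB_2+B_2ZB_1)/2$ and its inverse are $(20\varrho)^4$-balanced. In particular, at any point of $N^-_\infty(1-\tau)$ with $1/2\le\mu\le1$, the Nesterov–Todd, HKM, dual HKM, primal barrier and dual barrier scalings are $(80/\tau)^4$-balanced.

**Proof:** At most $n/10$ eigenvalues of each $B_i$ lie outside $[(20\varrho)^{-1},20\varrho]$. Hence both Rayleigh quotients lie in this interval on a common subspace of dimension at least $0.8n$. The symmetric matrices supported there form a space of dimension at least $0.64N$. On it,

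$$(20\varrho)^{-2}\|Z\|^2\le\operatorname{tr}(ZB_1ZB_2)\le(20\varrho)^2\|Z\|^2 .$$

The Courant–Fischer theorem gives the first claim.

The listed scalings, or their inverses, have this form with $B_i\in\{X^{\pm1},S^{\pm1},W^{\pm1}\}$, where $W$ is the geometric mean of $X$ and $S^{-1}$. We have

$$X^{-1}\preceq \tfrac2\tau S,\quad S^{-1}\preceq\tfrac2\tau X,\quad W\preceq\tfrac12(X+S^{-1}),\quad W^{-1}\preceq\tfrac12(X^{-1}+S).$$

By (3) we may take $\varrho=4/\tau$. ∎

We now construct the problems. Fix an integer $J$ with

$$2\le J\le c_0\sqrt n/\log n,\tag{6}$$

where $c_0$ is small. Let $\phi_1,\dots,\phi_{2J}$ be uniform unit vectors of $\mathbb R^n$. Let $\Xi_1,\dots,\Xi_{2J}$ be standard Gaussian in $\mathbb S_0$, conditioned on $\|\Xi_t\|\le n$. All are independent. Define the unit matrices

$$\Phi_t=\frac{\phi_t\phi_t^T-I/n}{\sqrt{1-1/n}},\qquad \Gamma_t=\frac{\Phi_t+n^{-5}\Xi_t}{\|\Phi_t+n^{-5}\Xi_t\|},\tag{7}$$

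so that $\|\Gamma_t-\Phi_t\|\le2n^{-4}$. We call the $\Gamma_t$ *links*. Let $E_0=I/\sqrt n,E_1,\dots,E_{2J}$ be the Gram–Schmidt orthonormalization of $I,\Gamma_1,\dots,\Gamma_{2J}$. Put

$$P_0=E_0,\qquad P_j=\frac{E_{2j-1}+E_{2j}}{\sqrt2},\qquad M_j=\frac{E_{2j-1}-E_{2j}}{\sqrt2}\qquad(1\le j\le J).$$

Let $\mathcal F_j=\operatorname{span}(E_0,\dots,E_{2j})$ and $\mathcal F=\mathcal F_J$. Define $R$ on $\mathcal F$ by

$$RP_{j-1}=M_j,\quad RM_j=P_{j-1}\quad(1\le j\le J),\qquad RP_J=P_J.\tag{8}$$

On $\mathcal F^\perp$, let $R$ be a uniformly random reflection whose $(-1)$-eigenspace has dimension $m-J$. Let $\mathcal L$ be the $(+1)$-eigenspace of $R$. Finally, let $\mathcal A=\iota\,\Pi_{\mathcal L^\perp}$, where $\iota:\mathcal L^\perp\to\mathbb R^m$ is a uniformly random isometry.

Note that $R\mathcal F_{j-1}\subseteq\mathcal F_j$. Also, each $RE_t$ is a unit combination of at most four of the $E_s$, so its coefficients have absolute sum at most 2.

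**Lemma 2** Let $\omega=20\log n/n$. With probability at least $1-n^{-8}$ the following hold for $1\le t\le2J$.

(i) The Gram matrix of the links has its eigenvalues in $[1/2,2]$. Each $E_t$ is a combination of links, and each $\Gamma_t$ is a combination of the $E_s$, with coefficients of absolute sum at most 2.

(ii) The projection of $\Gamma_t$ onto the span of the other links has squared norm at most $16J\omega^2$.

(iii) $\|E_t-\phi_t\phi_t^T\|_{op}\le C\omega$.

**Proof:** For $s\ne t$ we have $\langle\phi_s,\phi_t\rangle^2\le\omega$ except with probability $2n^{-10}$. Assume this for all pairs. Then $|\langle\Gamma_s,\Gamma_t\rangle|\le2\omega$, so the off-diagonal absolute row sums of the Gram matrix are at most $4J\omega=o(1)$.

The projection of $\Gamma_t$ onto the span of any set of other links therefore has coefficients at most $4\omega$ in absolute value. Its squared norm is at most $16J\omega^2\le\omega$. This gives (ii), and also

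$$E_t=a_t\Big(\Gamma_t-\sum_{s<t}\epsilon_{ts}\Gamma_s\Big),\qquad 1\le a_t\le1+\omega,\quad|\epsilon_{ts}|\le4\omega .$$

This change of basis and its inverse differ from the identity by matrices with absolute row sums $o(1)$, which gives (i).

For (iii), note that $\|\Gamma_s-\phi_s\phi_s^T\|_{op}\le C/n$ and

$$\Big\|\sum_s\epsilon_{ts}\phi_s\phi_s^T\Big\|_{op}\le4\omega\Big\|\sum_s\phi_s\phi_s^T\Big\|_{op}\le4\omega(1+2J\sqrt\omega)\le8\omega.\qquad∎$$

**Lemma 3** On the event of Lemma 2, every feasible pair with $\mu\le1$ satisfies

$$\sqrt n\,(1-\mu)\le|\langle X-S,M_J\rangle|+CJ\log n .$$

**Proof:** Put $y_j=\langle X-S,M_j\rangle$. By (3) and (8), $y_1=\sqrt n(\mu-1)$, and $y_{j+1}=\langle X+S,P_j\rangle$ for $1\le j<J$. Hence

$$y_{j+1}+y_j=\sqrt2\,\big(\langle X,E_{2j-1}\rangle+\langle S,E_{2j}\rangle\big),$$

$$y_{j+1}-y_j=\sqrt2\,\big(\langle X,E_{2j}\rangle+\langle S,E_{2j-1}\rangle\big).$$

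Both right-hand sides are at least $-C\log n$, because $E_t\succeq-C\omega I$ and $\operatorname{tr}X+\operatorname{tr}S\le2n$. Thus $y_{j+1}\ge|y_j|-C\log n$, and the claim follows by induction. ∎

We must show that an algorithm cannot produce such a correlation with $M_J$. The next two lemmas bound what can be learned about a single link.

**Lemma 4** Let $B\in\mathbb S_0$ and $\|B\|_{op}\le\lambda n$ with $\lambda\le1/10$. Let $\phi$ have density proportional to $\exp(\phi^TB\phi)$ on the unit sphere. Then

(i) $\big\|\phi^TZ\phi-\mathbb E\,\phi^TZ\phi\big\|_{L_p}\le Cp\|Z\|/n$ for all $Z\in\mathbb S$ and $p\ge2$;

(ii) $\big\|\mathbb E\,\phi\phi^T-I/n-2B/n^2\big\|\le C(\lambda+1/n)\|B\|/n^2$.

**Proof:** The sphere has Ricci curvature $n-2$, and the spherical Hessian of $\psi(\phi)=\phi^TB\phi$ has norm at most $4\lambda n$. By the Bakry–Émery criterion [16], $\operatorname{Ent}f^2\le(4/n)\,\mathbb E\|\nabla f\|^2$. By [17], this logarithmic Sobolev inequality implies, for Lipschitz $f$ and $p\ge2$,

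$$\|f-\mathbb Ef\|_{L_p}\le C\sqrt{p/n}\ \big(\mathbb E\|\nabla f\|^p\big)^{1/p}.\tag{9}$$

Since $\mathbb E\phi=0$, applying (9) to linear functions gives $\mathbb E\phi\phi^T\preceq(C/n)I$. Let $\|Z\|=1$. The 1-Lipschitz function $\|Z\phi\|$ then has mean at most $C/\sqrt n$, and hence $L_p$ norm at most $C\sqrt{p/n}$. For $f=\phi^TZ\phi$ we have $\|\nabla f\|\le2\|Z\phi\|$, so (9) gives (i).

Now let $Z$ also be traceless, and put $\Sigma=\mathbb E\phi\phi^T-I/n$. The spherical Laplacian of $f$ is $-2nf$, and $\langle\nabla f,\nabla\psi\rangle=4(\phi^TZB\phi-f\psi)$. Integration by parts gives

$$n\langle Z,\Sigma\rangle=2\langle Z,B\rangle/n+2\operatorname{tr}(ZB\Sigma)-2\,\mathbb Ef\,\mathbb E\psi-2\operatorname{Cov}(f,\psi).$$

Both $|\operatorname{tr}(ZB\Sigma)|$ and $|\mathbb Ef\,\mathbb E\psi|$ are at most $\lambda n\|\Sigma\|$. By (i), $|\operatorname{Cov}(f,\psi)|\le C\|B\|/n^2$. Therefore

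$$\|\Sigma-2B/n^2\|\le4\lambda\|\Sigma\|+C\|B\|/n^3 .$$

Since $4\lambda\le2/5$, this gives first $\|\Sigma\|\le C\|B\|/n^2$ and then (ii). ∎

In the *one-link game*, a single link $\Gamma$, built from $\phi$ and $\Phi$ as in (7), is hidden. A player builds an orthonormal sequence $V_1,V_2,\dots$ in $\mathbb S_0$, together with the numbers $v_i=\langle V_i,\Gamma\rangle$. Each move is of one of two kinds.

- *Measure:* the player chooses $V_i$ and is told $v_i$ exactly.
- *Sample:* the player chooses $v_i$, with $\sum_{l\le i}v_l^2\le1$. It receives $V_i$, uniform among the unit matrices orthogonal to $V_1,\dots,V_{i-1}$ with $\langle V_i,\Gamma\rangle=v_i$.

After at most $k$ moves the player names subspaces $\mathcal Z,\mathcal W\subseteq\mathbb S_0$ with $\dim\mathcal Z\le k$ and $\dim\mathcal W\ge N/2$. Write $v=(v_i)$ and

$$Y=\sum_{i\ \mathrm{sampled}}v_iV_i .$$

**Lemma 5** There are constants $C_1\ge40$ and $c_1\le1$ with the following property. If $k\ge1$ and $\gamma:=(C_1k\log n/n)^2\le c_1/n$, then for every player, with probability at least $1-n^{-6}$,

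$$\|v\|^2\le\gamma\quad\Longrightarrow\quad\|\Pi_{\mathcal Z}(\Gamma-Y)\|\le\frac{\sqrt\gamma}{100}\ \text{ and }\ \|\Pi_{\mathcal W}\Gamma\|\ge\frac12 .$$

**Proof:** Fix the player's random choices. We may assume that it gives up once $\|v\|^2>\gamma$, and otherwise makes exactly $k$ moves, padding with samples that have $v_i=0$. Let $\Omega$ be the set of transcripts on which it does not give up. Let $\mathbb P$ be the joint law of the transcript and $\phi$. Put

$$d=N-1,\qquad d'=d-k\ge n^2/2,\qquad u=7k\log n .$$

*Change of measure.* Suppose first that $\Gamma$ is uniform on the unit sphere of $\mathbb S_0$ and independent of $\phi$. By rotation invariance and induction, $\Gamma$ given the transcript is uniform on the slice where $\langle V_i,\Gamma\rangle=v_i$ for all $i$. Each sampled $V_i$ is uniform among the unit matrices orthogonal to its predecessors. Each measured $v_i$ has density

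$$p_i(x)=\frac{a_i}{r_i}\Big(1-\frac{x^2}{r_i^2}\Big)^{(d-i-2)/2},\qquad r_i^2=1-\sum_{l<i}v_l^2,$$

with a normalizing constant $a_i\ge1$.

The density of $\mathbb P$ with respect to this law is the average, over the slice, of the true density of $\Gamma$ given $\phi$. This average equals $h(v)/\prod_{i\le k}p_i(v_i)$. Here $h$ is the Lebesgue density of $(\langle V_i,\Gamma\rangle)_{i\le k}$ given $\phi$, with the frame $(V_i)$ held fixed.

Now let $\mathbb Q$ be the law in which measured values are uniform on $[-1,1]$, sampled matrices are uniform as above, and $\phi$ is independent of the transcript. Then, on $\Omega$,

$$\frac{d\mathbb P}{d\mathbb Q}\le\frac{2^kh(v)}{\prod_{i\ \mathrm{sampled}}p_i(v_i)} .$$

To bound $h$, split $\Phi+n^{-5}\Xi$ into its coordinate vector $x\in\mathbb R^k$ in the frame and an orthogonal part of norm $s\le2$. Then $x=sv/\sqrt{1-\|v\|^2}$, with Jacobian $s^k(1-\|v\|^2)^{-k/2-1}\le2^{k+1}$. The Gaussian density of $x$ is at most $n^{5k}$, and conditioning on $\|\Xi\|\le n$ costs a factor at most 2. Integrating out the orthogonal part gives $2^kh(v)\le n^{6k}$.

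Next, $-\log(1-v_i^2/r_i^2)\le v_i^2/(1-\gamma)$. So the reciprocal of the denominator is at most

$$\exp\frac{d\|Y\|^2}{2(1-\gamma)}\le\exp\Big(\frac{d'\|Y\|^2}2+1\Big).$$

Finally, $h(v)\ne0$ forces $\|Y\|^2\le\langle Y,\Phi\rangle+2n^{-4}$. Altogether, on $\Omega$,

$$\frac{d\mathbb P}{d\mathbb Q}\le e^u\min\{e^{d'\gamma/2},\Lambda\},\qquad\Lambda=\exp\Big(d'\langle Y,\Phi\rangle-\frac{d'}2\|Y\|^2\Big).\tag{10}$$

A uniform unit vector $V$ in dimension at least $d'$ satisfies $\mathbb Ee^{\langle V,U\rangle}\le e^{\|U\|^2/(2d')}$. Applying this move by move gives, for fixed $U$,

$$\mathbb E_{\mathbb Q}\exp\Big(\langle Y,U\rangle-\frac{\|U\|^2\|Y\|^2}{2d'}\Big)\le1.\tag{11}$$

In particular, $\mathbb E_{\mathbb Q}\Lambda\le1$.

*Two exponentially unlikely events.* By (11), for a fixed unit vector $\chi\in\mathbb R^n$,

$$\mathbb Q\big(\Omega,\ |\chi^TY\chi|>5\sqrt{\gamma/n}\big)\le2e^{-25n/4}.$$

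Take a $1/4$-net of the sphere with at most $9^n$ points. It shows that on $\Omega$, except with $\mathbb Q$-probability $2e^{-4n}$,

$$\|Y\|_{op}\le10\sqrt{\gamma/n}.\tag{12}$$

Under $\mathbb Q$, the vector $\phi$ is uniform and independent of $\mathcal W$, and $\mathbb E\langle Z,\Phi\rangle^2=\|Z\|^2/d$ for $Z\in\mathbb S_0$. So $\|\Pi_{\mathcal W}\Phi\|$ is a 2-Lipschitz function of $\phi$ with mean square at least $1/2$. By (9) with $B=0$, it is at least $0.6$ except with probability $e^{-cn}$.

The first bound in (10) is at most $e^{c_1n}$. For small $c_1$, both exceptional events therefore have $\mathbb P$-probability $e^{-cn}$ on $\Omega$. This proves the claim about $\mathcal W$.

*The subspace $\mathcal Z$.* Under the measure $\Lambda\,d\mathbb Q$, the conditional law of $\phi$ given the transcript is that of Lemma 4 with $B=d'Y/\sqrt{1-1/n}$. When (12) holds we may take $\lambda=10\sqrt{c_1}$.

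Let $\bar\Phi$ be the conditional mean of $\Phi$. We have $\|B\|\le n^2\sqrt\gamma$ and $2d'/(n(n-1))=1+O(1/n)$. So Lemma 4(ii) gives $\|\bar\Phi-Y\|\le\sqrt\gamma/300$ for small $c_1$.

Apply Lemma 4(i) with $p=3u$, and Markov's inequality, on a $1/2$-net of the unit sphere of $\mathcal Z$. For large $C_1$ this gives

$$\|\Pi_{\mathcal Z}(\Phi-\bar\Phi)\|\le Cu/n\le\sqrt\gamma/300,$$

except with conditional probability $5^ke^{-3u}\le e^{-2u}$. By the second bound in (10), this exception has $\mathbb P$-probability at most $e^{-u}\,\mathbb E_{\mathbb Q}\Lambda\le n^{-7}$. Since $\|\Gamma-\Phi\|\le\sqrt\gamma/300$, the lemma follows. ∎

We return to the whole chain. The *chain game* has $J-1$ rounds. Put

$$\mathcal K_j=\operatorname{span}\{Z_i,RZ_i:i\le j\},\qquad\mathcal N_j=\mathcal F_j+\mathcal K_j .$$

In round $j$ the player chooses a unit matrix $Z_j\perp\mathcal N_{j-1}$. It is then told $RZ_j$ and the links $\Gamma_{2j-1},\Gamma_{2j}$. The game has three basic properties.

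(a) One round yields $RU$ for any matrix $U$: choose $Z_j$ with $U\in\mathcal N_{j-1}+\mathbb RZ_j$. After the round the player knows $R$ on this space, because $R\mathcal F_{j-1}\subseteq\mathcal F_j$ and $R^2=\mathrm{id}$.

(b) Each $\mathcal K_j$ is $R$-invariant. Hence the spaces $\operatorname{span}(Z_i,RZ_i)$ are mutually orthogonal.

(c) Given all $\phi_t$, all links and the first $j$ rounds, $R$ is a uniformly random reflection on $(\mathcal F+\mathcal K_j)^\perp$, with eigenspaces of dimension $N/2+O(J)$. Indeed, conjugating $R$ by an orthogonal map that fixes $\mathcal F+\mathcal K_j$ pointwise changes neither its prior law nor the transcript.

From now on $k=4J$ and $\gamma=(C_1k\log n/n)^2$. We choose $c_0$ in (6) so that $\gamma\le c_1/n$. Then $J\sqrt\gamma=o(1)$.

**Lemma 6** Let $t>2j$, and let $\mathcal F'$ be the span of $I$ and all links other than $\Gamma_t$. A one-link player with hidden link $\Gamma_t$ can simulate the first $j$ rounds of the chain game in at most $k$ moves. The simulation gives the links and the transcript their correct joint law, and

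(i) $I$ and the $V_l$ together span $\mathcal F'+\mathcal K_j$;

(ii) only the rounds use samples, at most one each, and the sample of round $i$ lies in $\mathcal F'+\mathcal K_i$ and is orthogonal to $\mathcal F'+\mathcal K_{i-1}+\mathbb RZ_i$.

**Proof:** We can write $R=gR_0g^{-1}$, where $R_0$ is a fixed matrix and $g:\mathbb R^N\to\mathbb S$ is a uniformly random isometry subject to $ge_s=E_s$ for $0\le s\le2J$.

The player draws the other links itself and measures an orthonormal basis of their span. It then knows the Gram matrix of all the links. This determines every vector $g^{-1}\Gamma_s$, including $x=g^{-1}\Gamma_t$. The player now knows $g^{-1}$ on $\mathcal F'$, and extends its knowledge one dimension at a time.

Let $V$ be a unit matrix orthogonal to the known space. Then $g^{-1}V$ is uniform among the unit vectors $w$ orthogonal to the known preimages with $\langle w,x\rangle=\langle V,\Gamma_t\rangle$. The player measures $V$ and draws $w$ itself.

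Conversely, let $w$ be a unit vector orthogonal to the known preimages. Then $gw$ has exactly the law of a sample with value $\langle w,x\rangle$.

Computing $RZ_i$ takes at most one extension of each kind, in this order. This gives (i) and (ii), with at most $2J-1+2j\le k$ moves. The links revealed in these rounds do not include $\Gamma_t$. ∎

**Theorem 1** Consider any player of the chain game who also names, after each round $j$, at most two subspaces of $\mathbb S$ of dimension at least $0.51N$. With probability at least $1-n^{-4}$, the conclusions of Lemma 2 hold and, for all $j\le J-1$:

(i) $\|\Pi_{\mathcal K_j}E_t\|^2\le\gamma/60$ for $0\le t\le2J$;

(ii) every subspace $\mathcal W_0$ named after round $j$ satisfies

$$\|\Pi_{\mathcal W_0}U\|\ge c\,\operatorname{dist}(U,\mathcal N_j)\qquad\text{for all }U\in\mathcal L\cup\mathcal L^\perp .$$

**Proof:** Let $\nu_j(U)$ be the norm of the projection of $U$ onto $\operatorname{span}(Z_1,\dots,Z_j)$. Let $\mathcal G_j$ be the event that the conclusions of Lemma 2 hold and

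$$\nu_j(\Gamma_t)\le\sqrt\gamma/50\quad(1\le t\le2J),\qquad|\langle Z_i,RZ_i\rangle|\le1/2\quad(i\le j).$$

*Consequences of $\mathcal G_j$.* We have $\nu_j(E_0)=0$. So Lemma 2(i) gives $\nu_j(E_t)\le\sqrt\gamma/25$, and then $\nu_j(RE_t)\le2\sqrt\gamma/25$. By (b), the Gram matrix of the $Z_i$ and $RZ_i$ has eigenvalues at least $1/2$. Thus

$$\|\Pi_{\mathcal K_j}E_t\|^2\le2\big(\nu_j(E_t)^2+\nu_j(RE_t)^2\big)\le\gamma/60,$$

which is (i). It follows that $\|\Pi_{\mathcal K_j}\Gamma_t\|^2\le\gamma/15$ and

$$\|\Pi_{\mathcal F}U\|\le\sqrt{J\gamma}\,\|U\|\le\|U\|/2\qquad(U\in\mathcal K_j).\tag{13}$$

Let $t>2j$ and consider the simulation of Lemma 6. By (13) and Lemma 2(ii),

$$\|v\|^2=\|\Pi_{\mathcal F'+\mathcal K_j}\Gamma_t\|^2\le2\big(16J\omega^2+\gamma/15\big)\le\gamma.\tag{14}$$

So on $\mathcal G_j$ the premise of Lemma 5 holds.

*From $\mathcal G_j$ to $\mathcal G_{j+1}$.* For $t\le2j$ we have $Z_{j+1}\perp\Gamma_t$, so the bound on $\nu_j(\Gamma_t)$ carries over. For $t>2j$, apply Lemma 5 to the simulation with $\mathcal Z=\operatorname{span}(Z_1,\dots,Z_{j+1})$. Outside an event of probability $n^{-6}$,

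$$\nu_{j+1}(\Gamma_t)\le\sqrt\gamma/100+\|\Pi_{\mathcal Z}Y\| .$$

Write the sample of round $i$ as $V=U+f$, with $U\in\mathcal K_i$ and $f\in\mathcal F'$. Since $V\perp\mathcal F'$, we have $f=-\Pi_{\mathcal F'}U$, and (13) gives $\|f\|\le2\sqrt{J\gamma}$. Moreover, $\langle Z_l,V\rangle=0$ for $l\le i$, and $\langle Z_l,V\rangle=\langle Z_l,f\rangle$ for $l>i$. Hence $\|\Pi_{\mathcal Z}V\|\le2\sqrt{J\gamma}$.

There are fewer than $J$ samples, so by (14),

$$\|\Pi_{\mathcal Z}Y\|\le\sqrt J\,\|v\|\cdot2\sqrt{J\gamma}\le2J\gamma\le\sqrt\gamma/100 .$$

This proves $\nu_{j+1}(\Gamma_t)\le\sqrt\gamma/50$.

Consequently $\|\Pi_{\mathcal F}Z_{j+1}\|^2\le J\gamma$. Since $Z_{j+1}\perp\mathcal K_j$, (13) shows that the projection of $Z_{j+1}$ onto the $R$-invariant space $\mathcal F+\mathcal K_j$ has squared norm at most $2J\gamma\le1/4$. Let $Z'$ be the remaining component. By (c) and concentration on the sphere, $|\langle Z',RZ'\rangle|\le1/4$ except with probability $e^{-cN}$. Thus $\mathcal G_{j+1}$ holds.

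*Proof of (ii) on $\mathcal G_j$.* Put

$$\mathcal W=\mathcal W_0\cap\mathcal N_j^\perp,\qquad\mathcal W'=\mathcal W_0\cap(\mathcal F+\mathcal K_j)^\perp .$$

Both have dimension at least $0.505N$. For each $t>2j$, apply Lemma 5 with this $\mathcal W$ and with $\mathcal Z=\operatorname{span}\{\Pi_{\mathcal W}\Gamma_s:s\ne t\}$. The Gram matrix of the $\Pi_{\mathcal W}\Gamma_t$, $t>2j$, then has diagonal entries at least $1/4$. Its other entries are at most $2\sqrt\gamma$ in absolute value. As $J\sqrt\gamma=o(1)$, its eigenvalues are at least $1/8$. By Lemma 2(i),

$$\|\Pi_{\mathcal W}f\|\ge\|f\|/4\qquad\text{for }f\in\operatorname{span}\{\Gamma_t:t>2j\}.\tag{15}$$

By (c), the space $\mathcal L'=\mathcal L\cap(\mathcal F+\mathcal K_j)^\perp$ is distributed as the range of a standard Gaussian matrix with $N/2+O(J)$ columns. The singular values of an $a\times a'$ standard Gaussian matrix, $a\ge a'$, lie within $\sqrt{a'}+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$ [18]. Apply this with $s=c\sqrt N$, both to the matrix and to its projection onto $\mathcal W'$. Except with probability $e^{-cN}$,

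$$\|\Pi_{\mathcal W'}U'\|\ge c\|U'\|\qquad(U'\in\mathcal L').\tag{16}$$

Every $U\in\mathcal L$ can be written as $U_0+f+U'$, with $U_0\in\mathcal N_j$, $f$ as in (15), and $U'\in\mathcal L'$. We have $\Pi_{\mathcal W'}U=\Pi_{\mathcal W'}U'$, so (16) gives $\|U'\|\le C\|\Pi_{\mathcal W_0}U\|$. Then (15) gives

$$\|f\|\le4\big(\|\Pi_{\mathcal W}U\|+\|U'\|\big)\le C\|\Pi_{\mathcal W_0}U\| .$$

This proves (ii) for $\mathcal L$. The argument for $\mathcal L^\perp$ is the same.

Lemma 5 was used at most $6J^2\le n$ times, so the total failure probability is below $n^{-4}$. ∎

## 2 Lower complexity bound of the algorithms

We first show that a balanced Newton solve can be simulated in a few rounds of the chain game, however ill-conditioned $H$ is. We use the Douglas–Rachford iteration [19], with an exact correction on the known subspace.

**Lemma 7** Suppose that after round $j$ the player holds a $\kappa$-balanced $H$ and a matrix $G$. For $0<\varepsilon\le1/2$, it can name two subspaces and then compute, in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ further rounds, an approximate solution of (2). On the event of Theorem 1, this solution has relative error at most $\varepsilon$ in the norm (5).

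**Proof:** Multiplying $H$, $G$ and $\Delta S$ by a common factor, we may assume that $\lambda_{\lfloor0.49N\rfloor}\ge\kappa^{-1/2}$ and $\lambda_{\lceil0.51N\rceil}\le\kappa^{1/2}$. Write $1$ for the identity operator, and put

$$D=(1+H)^{-1},\qquad\Theta=2D-1,\qquad\mathcal T=(1-R\Theta)/2 .$$

Let $z^*=\Delta X-\Delta S$. Then (2) gives

$$\Delta X=D(z^*+G),\qquad z^*=R(\Theta z^*+2DG).$$

For $e=U+V$ with $U\in\mathcal L$ and $V\in\mathcal L^\perp$, expanding the definitions gives

$$\langle e,\mathcal Te\rangle=\langle U,(1-D)U\rangle+\langle V,DV\rangle=\|\mathcal Te\|^2+\langle e,D(1-D)e\rangle.\tag{17}$$

The player names the spectral subspaces $\mathcal W_+$ and $\mathcal W_-$ of $H$ for the eigenvalues at least $\kappa^{-1/2}$ and at most $\kappa^{1/2}$, respectively. Both have dimension at least $0.51N$, and

$$1-D\succeq\frac{\Pi_{\mathcal W_+}}{2\sqrt\kappa},\qquad D\succeq\frac{\Pi_{\mathcal W_-}}{2\sqrt\kappa}.$$

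Put $\mathcal N=\mathcal N_j$. Theorem 1(ii) and (17) give

$$\langle e,\mathcal Te\rangle\ge\theta\operatorname{dist}(e,\mathcal N)^2\quad(e\in\mathbb S),\qquad\theta=c/\sqrt\kappa.\tag{18}$$

Call $z$ *corrected* if $\mathcal T(z-z^*)\perp\mathcal N$, that is, if

$$\langle B,z\rangle=\langle RB,\Theta z+2DG\rangle\qquad\text{for all }B\in\mathcal N .$$

The quadratic form (17) is positive definite, so every coset of $\mathcal N$ contains exactly one corrected point. After one round the player knows $R$ on $\mathcal N$, and can compute these points without further rounds.

Start at the corrected point of $\mathcal N$ itself. In each round replace $z$ by

$$z-\mathcal T(z-z^*)=\tfrac12\big(z+R(\Theta z+2DG)\big),$$

and then correct it. For a corrected iterate put $e=z-z^*$ and $e'=\Pi_{\mathcal N^\perp}e$. The next iterate has $e'_+=e'-\mathcal Te$. By (17) and (18),

$$\|e'_+\|^2=\|e'\|^2-2\langle e,\mathcal Te\rangle+\|\mathcal Te\|^2\le\|e'\|^2-\langle e,\mathcal Te\rangle\le(1-\theta)\|e'\|^2.\tag{19}$$

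We have $1-D\preceq H$ and $D\preceq H^{-1}$. So (18), (17) and (5) bound the initial error by

$$\|e'\|^2=\operatorname{dist}(z^*,\mathcal N)^2\le\theta^{-1}\langle z^*,\mathcal Tz^*\rangle\le\theta^{-1}\|H^{-1/2}G\|^2 .$$

Return the pair $\big(D(z+G),\ D(z+G)-z\big)$. Its error is $(De,-HDe)$, whose squared norm in the sense of (5) is $2\langle e,D(1-D)e\rangle$. By (17) and (19), this is at most $2\langle e,\mathcal Te\rangle\le2\|e'\|^2$. Hence $\lceil\theta^{-1}\log(2/(\theta\varepsilon^2))\rceil$ iterations suffice. ∎

**Theorem 2** There is an absolute constant $C_2$ with the following property. For all large $n$ and all $q\ge1$, $\kappa\ge1$ and $0<\delta<1$, there is a distribution of problems (1) on which $X=S=I$ is central, such that the following holds. For every randomized instance of Algorithm 1, the probability that the output is feasible and satisfies

$$\mu<1-\frac{C_2\,q\,\sqrt\kappa\,\log(\kappa n/\delta)\,\log n}{\sqrt n}\tag{20}$$

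is at most $1/n$.

**Proof:** Let $\ell=O(\sqrt\kappa\log(\kappa n/\delta))$ be the number of rounds in Lemma 7 for $\varepsilon=\delta/(2n^3)$. Put $J=q\ell+3$. If $J$ violates (6), the right-hand side of (20) is negative for large $C_2$, and there is nothing to prove. Otherwise take the problems of Section 1. A chain player simulates the algorithm as follows.

*Products.* The player generates $\iota$ as it is needed. For $\mathcal AU$, it computes $\Pi_{\mathcal L^\perp}U=(U-RU)/2$ in one round. If this matrix has a new direction, $\iota$ sends that direction to a uniform unit vector orthogonal to the earlier images.

For $\mathcal A^*y$ with a new direction, the player projects a Gaussian matrix onto $\mathcal L^\perp$ in one round. It orthogonalizes the result against the earlier preimages and normalizes it. Both procedures give the correct law. The first round is used in this way to supply $b$.

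*Solves.* The player applies Lemma 7 and adds the Gaussian noise of (4). On the event of Theorem 1, the mean of its answer is within $\sigma n^{-2}$ of the exact solution, in the norm (5). The simulated and true answers can then be coupled to agree with probability at least $1-n^{-2}$.

*Output.* The player spends round $J-1$ on $R(X-S)$, so that $X-S\in\mathcal F_{J-1}+\mathcal K_{J-1}$.

Except with probability $n^{-4}+qn^{-2}\le1/n$, the conclusions of Theorem 1 hold and the simulated run equals the true run. Suppose that in this case the output is feasible with $\mu\le1$. By (3), $\|X-S\|\le2n$.

Write $X-S=f+U$ with $f\in\mathcal F_{J-1}$ and $U\in\mathcal K_{J-1}$. By (13), $\|U\|\le4n$. Since $M_J\perp\mathcal F_{J-1}$, Theorem 1(i) gives

$$|\langle X-S,M_J\rangle|\le4n\,\|\Pi_{\mathcal K_{J-1}}M_J\|\le n\sqrt\gamma=4C_1J\log n .$$

Lemma 3 now gives $\sqrt n(1-\mu)\le CJ\log n$, which excludes (20) for large $C_2$. ∎

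**Corollary 1** Fix $\tau\in(0,1)$ and $a>0$, and let $\delta=n^{-a}$. Consider a randomized instance of Algorithm 1 whose iterates start at $(I,I)$, stay in $N_\infty^-(1-\tau)$ and do not increase $\mu$. Suppose that it makes at most $p$ calls per iteration, using the scalings listed in Lemma 1 at its iterates. Then on some problem it needs

$$\Omega\Big(\frac{\sqrt n}{p\log^2n}\Big)$$

iterations to reach $\mu\le1/2$, with probability at least $1-1/n$. This holds whatever its right-hand sides, correctors and searches are.

**Proof:** By Lemma 1, all scalings used before $\mu\le1/2$ are $(80/\tau)^4$-balanced. Apply Theorem 2 with the largest $q$ for which the right-hand side of (20) exceeds $1/2$. Then fix one problem by averaging. ∎

The exponent $1/2$ is attained in the same model. The short-step Nesterov–Todd method [1] halves $\mu$ with $O(\sqrt n)$ solves, and its scalings are $O(1)$-balanced by Lemma 1. Their condition numbers are $O(n^4)$. So for $\delta=n^{-4}$, projecting the returned directions onto $\mathcal L$ and $\mathcal L^\perp$ restores exact feasibility and leaves an error $O(n^{-2})$ in the local norm, which the constant slack of the short-step analysis absorbs. For this $\delta$ and a sufficiently large constant $\kappa$, the randomized complexity of halving the gap therefore lies between $c\sqrt n/\log^2n$ and $C\sqrt n$.

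Theorem 2 does not cover exact solves, and it weakens by a factor of about $\sqrt\kappa$ for scalings with a large spectral gap at the median. It concerns a constant-factor reduction of the gap, so it does not supply the factor $\log(1/\varepsilon)$ of the upper bounds. It also counts calls, and is not a running-time bound for methods that read the entries of $\mathcal A$.
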